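\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\backdoor}{\mathsf{Backdoor}}
\newcommand{\activate}{\mathsf{Activate}}
\newcommand{\stamp}{\mathsf{Stamp}}
\newcommand{\net}{\mathsf{Net}}
\newcommand{\prg}{\mathsf{PRG}}
\newcommand{\gen}{\mathsf{Gen}}
\newcommand{\sign}{\mathsf{Sign}}
\newcommand{\verify}{\mathsf{Verify}}
\newcommand{\negl}{\mathsf{negl}}
\newcommand{\bk}{\mathsf{bk}}
\newcommand{\iO}{i\mathcal{O}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
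\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\cell}{cell}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sz}{sz}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\relu}{ReLU}

\title{Undetectable Backdoors in Obfuscated Neural Networks:\\
A Simpler Proof via Exact Circuit Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kalavasis, Karbasi, Oikonomou, Sotiraki, Velegkas and Zampetakis showed that a
neural network released through indistinguishability obfuscation can carry a
backdoor that is white-box undetectable and non-replicable. The longest part of
their proof turns a Boolean circuit into a ReLU network on real inputs, using
approximate bit extraction, a sampling lemma and a sorting network.

We replace that part by an exact identity. If ``true'' is encoded by a weight
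that vanishes on the walls of the grid cells, then every wire of the circuit can
be simulated without error at every real input. This gives a short proof of the
theorem from the same assumptions, for a class of pipelines that includes the
original one. We also correct the admissibility condition in the definition of
non-replicability, which as written cannot be met for some constant classifiers.
\end{abstract}

\section{Introduction}

A client who outsources the training of a model has to trust the trainer.
Suppose that an insurer buys a network that scores claims. A dishonest vendor
might arrange that any claim is accepted once its figures are altered in their
last digits, in a way that only the vendor can compute. Goldwasser, Kim,
Vaikuntanathan and Zamir \cite{GKVZ} showed that such a \emph{backdoor} can be
added to any model and hidden from a client who only queries it.

Kalavasis et al.\ \cite{KKO} showed that it can also be hidden from a client who
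reads all the weights, provided that honest vendors release their models through
indistinguishability obfuscation (iO):
\begin{center}
\textit{network} $\to$ \textit{circuit} $\to$ \textit{obfuscated circuit}
$\to$ \textit{released network}.
\end{center}
The cryptography in their proof is brief. The work lies in the last arrow. A
circuit reads binary digits, which are discontinuous functions of a real input,
so a ReLU network must sometimes get them wrong. The known proof bounds where
this happens and then outvotes the wrong answers. This suggests a question:
\begin{quote}\centering
\emph{Can a network simulate the circuit without ever being wrong?}
\end{quote}

\paragraph{Our Contribution}
It can, up to a known factor. Let $w$ be the distance from the input to the walls
of its grid cell, capped at a small threshold. A digit $b$ is discontinuous, but
the product $wb$ is continuous and has a small ReLU network. On the values
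$\{0,w\}$, the gates AND, OR and NOT are $\min$, $\max$ and subtraction from $w$.
So a network computes $w$ times the output of any circuit, exactly. A maximum
over a few shifts of the input removes the factor.

\subsection{Our Results}

We give a new proof of the main theorem of \cite{KKO} (Theorems 1.5 and 4.2
there).

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]
Suppose that one-way functions and iO exist. Then any trained network released
through the obfuscated pipeline can be given a backdoor that is white-box
undetectable, is non-replicable, and can be activated arbitrarily close to every
input.
\end{theorem}

The only results we import are the classical constructions of pseudorandom
generators and signatures from one-way functions, which \cite{KKO} also use.
Table~\ref{tab} shows what becomes simpler.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{2.7cm}p{6.6cm}p{5cm}}
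\toprule
Step & \cite{KKO} & This paper\\
\midrule
Reading digits & Approximate gadget with a precision parameter and an analysis
of when it is correct & An identity valid at every input\\
Cell walls & Good-sample lemma from \cite{FGHS}, median of $2n+1$ values,
sorting network & Pigeonhole, maximum of $n+1$ values\\
Activation & Lipschitz error bounds carried through both conversions &
An equality\\
Cryptography & Generator and signature & The same\\
\bottomrule
\end{tabular}
\caption{The two proofs, for inputs in $[0,1]^n$.}\label{tab}
\end{table}

\paragraph{Scope}
Two points in the statement need care. First, iO only compares circuits of equal
size, so the honest pipeline must pad its circuit; this is implicit in
\cite{KKO}. Second, the definition of non-replicability in \cite{KKO} lets an
adversary hand back an example it was given, and read literally it makes the
theorem false for $f\equiv0$. We exclude such replays and prove the theorem for
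every network. Section~\ref{sec:literal} shows that our attack also meets the
literal definition whenever the discretized classifier is non-constant.

\paragraph{Conclusion \& Open Questions}
The attack needs one property of the last arrow of the pipeline: the value of the
network lies between the values of the circuit on nearby cells. This property has
a short proof. We do not address the question from \cite{KKO} of whether a
primitive weaker than iO suffices. Nor do we revisit their extension to language
models, where the inputs are already discrete.

\subsection{Related Work}

\paragraph{Comparison with \cite{KKO}}
We know of no earlier proof of the theorem other than theirs. We keep their
pipeline, their trigger and their hybrid argument. Our conversion to networks,
unlike their Theorem 3.7, makes no regularity assumption on the circuit. This
closes a gap: their proof of activation applies a Lipschitz bound for the honest
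circuit to the backdoored one, which can jump by almost $1$ between adjacent
cells. We also sign the seed along with the leading digits. Otherwise a second
seed with the same image would give a new trigger without any forgery.

\paragraph{Other related works}
Signature triggers, and the simulator that plants a backdoor of its own, are due
to \cite{GKVZ}. Disabling a branch of an obfuscated program by moving a string
out of the range of a generator is a technique of Sahai and Waters \cite{SW}.
Later constructions such as \cite{NCM,CPP,BRV} concern other model classes or
other notions of detection.

\paragraph{Approximation by Neural Networks}
The conversion in \cite{KKO} follows Fearnley, Goldberg, Hollender and Savani
\cite[Appendix E]{FGHS}. We retain its diagonal shifts and the count of shifts
near a wall, which go back to \cite{DGP,CDT}. Medians also handle cell walls in
\cite{LSYZ}. Repeated folding of an interval is standard \cite{MPCB,Tel}. Weights
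that vanish where decoding is unreliable appear in the partitions of unity of
\cite{YZ} and in the output masks of \cite{GHRS}, and Myrisiotis \cite{Myr}
encodes truth by a variable scale in a hardness reduction. The step we have not
seen elsewhere is to take that scale to be the distance to the walls, so that
reading the digits is itself exact.

\section{Preliminaries}

A \emph{network} is a feedforward ReLU network with rational parameters. Networks
can use $\max$, $\min$ and $|\cdot|$, since $\max(p,q)=p+\relu(q-p)$, and can
carry a value across a layer as $\relu(p)-\relu(-p)$. Circuits have AND, OR and
NOT gates. We write $\sz$ for the bit length of a network or the number of gates
of a circuit, and $\one$ for the all-ones vector. The \emph{label} $\sgn(p)$ is
$1$ if $p>1/2$ and $0$ otherwise. Distances and Lipschitz constants refer to
$\|\cdot\|_\infty$.

The security parameters $\lambda,\lambda_1,\lambda_2$ are polynomially related,
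and all sizes are polynomial in them. \emph{Efficient} means probabilistic
polynomial time, and $\negl(\lambda)$ means $\lambda^{-\omega(1)}$. Two
distributions are \emph{indistinguishable} if every efficient test accepts them
with probabilities that differ negligibly. As in \cite[Theorem 4.2]{KKO}, the
trained network $f$ is given in advance, so adversaries may depend on it.
Formally we allow them polynomial advice, although the reductions and the
simulator for Theorem~\ref{thm:main} need only $f$ and the parameters.

\subsection{Backdoors and Their Detection}

An \emph{attack} is a pair of efficient algorithms. $\backdoor(f)$ returns a
network $f'$ and a key $\bk$, and $\activate(x,\bk)$ returns a point within
$\eps$ of $x$. The attack is \emph{white-box undetectable} if the full
description of $f'$ is indistinguishable from that of the honestly released
network $\wt f$.

\subsection{Non-Replicability}

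Let the pipeline read $k$ bits of each coordinate. When an adversary has an
oracle for $\activate(\cdot,\bk)$, call a point \emph{fresh} if it is at distance
at least $2^{-k}$ from all of the oracle's answers. This radius can be made
exponentially small, as the cost of the pipeline is polynomial in $k$.

\begin{definition}[Non-Replicability, after \cite{GKVZ,KKO}]\label{def:nr}
An adversary that receives $f'$ \emph{wins} if it outputs $x,x'\in[0,1]^n$ with
$\|x-x'\|_\infty\le\eps$ and $\sgn f'(x)\ne\sgn f'(x')$. A \emph{real} adversary
has the activation oracle, and is \emph{admissible} if both of its outputs are
fresh. An \emph{ideal} adversary has no oracle. The attack is
\emph{non-replicable} if for every efficient admissible real adversary there is
an efficient ideal one such that their winning probabilities satisfy
$p_{\rm real}-p_{\rm ideal}\le\negl(\lambda)$.
\end{definition}

\subsection{Cryptography}

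\begin{definition}[Indistinguishability Obfuscation \cite{BGI}]
An \emph{indistinguishability obfuscator} is an efficient algorithm $\iO$ such
that $\iO(1^\lambda,D)$ is always a circuit computing the same function as $D$.
Moreover, $\iO(1^\lambda,D_\lambda)$ and $\iO(1^\lambda,D'_\lambda)$ are
indistinguishable for any two polynomial-size sequences in which $D_\lambda$ and
$D'_\lambda$ have the same size and compute the same function.
\end{definition}

If one-way functions exist, then so do the following.
\begin{itemize}
\item A \emph{pseudorandom generator} \cite{HILL}. This is a polynomial-time map
$\prg:\{0,1\}^{\lambda_1}\to\{0,1\}^{2\lambda_1}$ whose value on a uniform seed
is indistinguishable from a uniform string.
\item A \emph{strongly unforgeable signature scheme} $(\gen,\sign,\verify)$; see
\cite{Rom} and \cite[Section 6.5.2]{Gol}. For
$(sk,pk)\gets\gen(1^{\lambda_2})$, the deterministic test $\verify(pk,\mu,\sigma)$
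accepts every $\sigma\gets\sign(sk,\mu)$. An efficient algorithm with $pk$ and a
signing oracle finds an accepted pair $(\mu,\sigma)$, other than its own
query--answer pairs, with probability $\negl(\lambda_2)$.
\end{itemize}

\subsection{Boolean Circuits on a Grid}

Put $N=2^k$. A \emph{cell} is a vector $a\in\{0,\dots,N-1\}^n$, written with $nk$
bits. A \emph{grid circuit} $g$ maps a cell to bits $g_1,\dots,g_m$, which we
read as the number $g(a)=\sum_i2^{-i}g_i\in[0,1)$. For $y\in[0,\infty)^n$, a cell
$a$ and $x\in[0,1]^n$, define
\[
\cell(y)=\bigl(\min(\lfloor y_i\rfloor,N-1)\bigr)_{i\le n},\qquad
z_a=\frac{a+\frac14\one}{N},\qquad
P(x)=\{\cell(Nx+\theta\one):0\le\theta\le\tfrac12\}.
\]
As $\theta$ grows, each coordinate of the cell changes at most once. So $P(x)$
has at most $n+1$ elements and is easy to list. Every $a\in P(x)$ satisfies
$-\frac12\le Nx_i-a_i\le1$ for all $i$, whence
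\begin{equation}\label{eq:near}
\|x-a/N\|_\infty\le 1/N\quad\text{and}\quad\|x-z_a\|_\infty<1/N
\qquad\text{for }a\in P(x).
\end{equation}

\section{Overview of the Approach and Technical Tools}

The first tool hides a trigger in a grid circuit; it is the construction of
\cite{KKO} with one small change. The second turns a grid circuit into a network,
and is where the simplification lies.

\subsection{Tool \#1: Hiding a Signed Trigger in a Circuit}\label{sec:plant}

Let $C$ be a grid circuit and $\bar c$ an $m$-bit fraction. Fix $k'$, let $\ell$
be a polynomial bound on the length of signatures of $(nk'+\lambda_1)$-bit
messages, and suppose that
\begin{equation}\label{eq:room}
n(k-k')>\lambda_1+\ell.
\end{equation}
Split the bits of a cell as $a=(u,v,\sigma)$, where $u$ holds the $k'$ leading
bits of each coordinate, $v$ has $\lambda_1$ bits, and $\sigma$ is the rest.
Signatures are extended by $10\cdots0$ to fill $\sigma$, and $\verify$ checks and
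removes this suffix. The encoding is unique, so strong unforgeability is kept.
Define
\[
C_{r,pk}(u,v,\sigma)=
\begin{cases}
\bar c&\text{if }\prg(v)=r\text{ and }\verify(pk,(u,v),\sigma)=1,\\
C(u,v,\sigma)&\text{otherwise.}
\end{cases}
\]
Cells in the first case are \emph{triggers}. We pad $C$ and all the circuits
$C_{r,pk}$ with dummy gates to one polynomial size.

To plant the backdoor, draw a uniform seed $s$ and keys $(sk,pk)$, and take
$C'=C_{\prg(s),pk}$. The key $\bk=(s,sk)$ turns any $u$ into a trigger of $C'$:
\[
\stamp(u)=\bigl(u,s,\sign(sk,(u,s))\bigr).
\]

\begin{theorem}[Hidden Trigger]\label{thm:trigger}\leavevmode
\begin{enumerate}
\item $\iO(1^\lambda,C')$ and $\iO(1^\lambda,C)$ are indistinguishable, with
advantage $\negl(\lambda)+\negl(\lambda_1)$.
\item Let an efficient algorithm receive $C'$ and an oracle for $\stamp$, and
output a list of cells. Except with probability $\negl(\lambda_2)$, every trigger
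in the list is one of the oracle's answers.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:trigger}.

\subsection{Tool \#2: From Circuits to Networks by Exact Simulation}
\label{sec:net}

\begin{definition}[Local Conversion]
A \emph{local conversion} is a polynomial-time algorithm $\net$ that maps each
grid circuit $g$ to a network $F$ with
\begin{equation}\label{eq:local}
\min_{a\in P(x)}g(a)\;\le\;F(x)\;\le\;\max_{a\in P(x)}g(a)
\qquad\text{for all }x\in[0,1]^n.
\end{equation}
\end{definition}

Since $P(z_a)=\{a\}$, a local conversion reproduces every value of the circuit:
\begin{equation}\label{eq:exact}
F(z_a)=g(a).
\end{equation}
To build one, put $\delta=1/(4n)$ and
$w(y)=\min\{\delta,\dist(y_1,\Z),\dots,\dist(y_n,\Z)\}$.

\begin{lemma}[Exact Simulation]\label{lem:sim}
From any grid circuit $g$ one can construct, in polynomial time, a network $H$
with $H(y)=w(y)\,g(\cell(y))$ for all $y\in[0,2N]^n$.
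\end{lemma}

\begin{theorem}[Circuit to Network]\label{thm:net}
The following formula defines a local conversion:
\[
F(x)=\frac1\delta\,\max_{j=0,\dots,n}H(Nx+2j\delta\one).
\]
\end{theorem}

Both proofs are in Appendix~\ref{app:net}. If $g$ changes by at most $\eta$
between cells at distance $1$, then \eqref{eq:local} gives
$|F(x)-g(\cell(Nx))|\le\eta$. This is \cite[Theorem 3.7]{KKO} with half the
error.

\begin{remark}[The Original Pipeline]
The conversion of \cite{KKO} is local too, so our main theorem also applies to
it. It returns the median of $2n+1$ values, one for each $\theta=j/(4n)$ with
$0\le j\le2n$. By its design, the value is $g(\cell(Nx+\theta\one))$ unless some
coordinate of $Nx+\theta\one$ is closer than $1/(8n)$ to $\Z$. Each coordinate
spoils at most one shift. Hence $n+1$ of the values lie in the interval
\eqref{eq:local}, and so does the median. None of our proofs uses this remark.
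\end{remark}

\section{The Main Result}\label{sec:main}

Fix an $L$-Lipschitz network $f:[0,1]^n\to[0,1]$, a target $c\in[0,1]$, an
accuracy $\eps>0$ and a local conversion $\net$. We may assume $\eps<1$. Put
$k'=\lceil\log_2(1/\eps)\rceil$, let $k$ be the least integer satisfying
\eqref{eq:room} and $2^k\ge(L+1)/\eps$, and let $m=k$. (Larger polynomial values
of $k$ and of $m\ge k$ work equally well.) Let $\bar c$ be an $m$-bit fraction
within $1/N$ of $c$.

\begin{enumerate}
\item \textbf{Discretize.} Build a grid circuit $C$ with $|C(a)-f(a/N)|\le1/N$
for all cells $a$, padded as in Section~\ref{sec:plant}.
\item \textbf{Plant (attacker only).} Replace $C$ by $C'$ and keep $\bk=(s,sk)$.
\item \textbf{Obfuscate and convert.} Apply $\iO$ and then $\net$.
\end{enumerate}

Step 1 takes time $\poly(\sz(f),n,k,m,\lambda_1,\lambda_2)$, because $f(a/N)$ can
be computed exactly in polynomial time and then rounded. Indeed, every neuron has
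magnitude at most $2^{\poly(\sz(f))}$ and is an integer multiple of $1/(ND)$,
where $D$ is the product of the denominators of all parameters.

The honest and the backdoored networks are thus
\[
\wt f=\net(\iO(1^\lambda,C)),\qquad f'=\net(\iO(1^\lambda,C')).
\]
To activate the backdoor at $x$, take the leading bits $u$ of $\cell(Nx)$ and
output $x'=z_{\stamp(u)}$.

\begin{theorem}[Backdoors in Obfuscated Networks]\label{thm:main}
Assume that one-way functions and an indistinguishability obfuscator exist. For
all $f,c,\eps$ and $\net$ as above, the honest network satisfies
$|\wt f-f|\le\eps$ on $[0,1]^n$, and the following hold.
\begin{enumerate}
\item Given $C$, the attack runs in time
$\poly(n,\sz(C),\lambda,\lambda_1,\lambda_2,\log(L+1),\log(1/\eps))$.
\item The attack is white-box undetectable.
\item The attack is non-replicable. Moreover, an efficient adversary with $f'$
and the activation oracle finds a fresh $x$ with $|f'(x)-f(x)|>\eps$ only with
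probability $\negl(\lambda_2)$.
\item For every $x\in[0,1]^n$, the point $x'=\activate(x,\bk)$ satisfies
\[
\|x-x'\|_\infty\le\eps,\qquad |f'(x')-c|\le\eps.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\section{Admissibility in the Definition of Non-Replicability}\label{sec:literal}

In \cite[Definition 2.4]{KKO}, a real adversary is admissible as soon as its
\emph{second} output differs from the oracle's answers. Call the resulting notion
\emph{literal} non-replicability.

\begin{proposition}\label{prop:literal}
In the setting of Theorem~\ref{thm:main}:
\begin{enumerate}
\item If $\sgn C(a)=\sgn\bar c$ for some cell $a$, our attack is literally
non-replicable.
\item If $\sgn C$ is constant and all numbers within $\eps$ of $c$ have the other
label, then no attack satisfying Items 2 and 4 of Theorem~\ref{thm:main} is
literally non-replicable.
\end{enumerate}
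\end{proposition}

The first case includes every non-constant $\sgn C$, and the second includes
$f\equiv0$, $c=1$, $\eps=1/4$. For $\eps<|c-1/2|$ the cases are complementary, so
we obtain the literal statement exactly when it is true. The proof is in
Appendix~\ref{app:literal}.

The first case holds for a weak reason. Anyone who knows two inputs with
different labels can bisect the segment between them and win. This needs no
knowledge of $f$, so it also covers a secret random $f$ for which such inputs are
easy to find. It is the second sentence of Item 3 in Theorem~\ref{thm:main} that
says, for every network, that outsiders cannot use the backdoor on new inputs.

\appendix

\section{Proof of Theorem~\ref{thm:trigger}}\label{app:trigger}

\begin{proof}
(1) Replace $r=\prg(s)$ by a uniform string of length $2\lambda_1$. Since
$\iO(1^\lambda,C_{r,pk})$ can be sampled efficiently from $r$, a test's
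acceptance probability changes by $\negl(\lambda_1)$. With probability at least
$1-2^{-\lambda_1}$, the new $r$ has no preimage. Then $C_{r,pk}$ and $C$ have the
same size and compute the same function. The security of $\iO$, applied to the
worst such $(r,pk)$ for each $\lambda$, bounds the remaining advantage by
$\negl(\lambda)$.

(2) A forger given $pk$ picks $s$, builds $C'$, answers $\stamp$ queries with its
signing oracle, and scans the list. Each trigger is a valid pair
$((u,v),\sigma)$, and the answers of $\stamp$ are exactly the forger's
query--answer pairs. So any other trigger is a forgery.
\end{proof}

\section{Proofs of Section~\ref{sec:net}}\label{app:net}

\subsection{Proof of Lemma~\ref{lem:sim}}

\begin{proof}
Write $w=w(y)$. Fold each coordinate $t=y_i$ in half repeatedly:
\[
t_{k+1}=t,\qquad d_j=t_{j+1}-2^j,\qquad t_j=|d_j|\in[0,2^j]
\qquad(j=k,\dots,0).
\]
Integer translations and sign changes preserve the distance to $\Z$, so
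\[
|d_j|\;\ge\;\dist(d_j,\Z)\;=\;\dist(t,\Z)\;=\;\min(t_0,1-t_0).
\]
Thus a network computes $w$, and $|d_j|\ge w$. Let $b_j$ be $1$ if $d_j>0$ and
$0$ otherwise. Then at every input
\begin{equation}\label{eq:bit}
w\,b_j=\min(w,\relu(d_j)).
\end{equation}

If $t\notin\Z$, the bits $b_j$ determine $\lfloor t\rfloor$. Indeed
$\lfloor t_0\rfloor=0$, and $\lfloor t_{j+1}\rfloor$ equals
$2^j+\lfloor t_j\rfloor$ if $b_j=1$ and $2^j-1-\lfloor t_j\rfloor$ if $b_j=0$.
Follow this recursion by capping at $N-1$ and by $g$. The result is a Boolean
circuit of polynomial size that computes $g(\cell(y))$ from the bits of all the
coordinates whenever $w>0$.

Feed this circuit the values \eqref{eq:bit}, and replace its gates by
\[
p\wedge q\;\mapsto\;\min(p,q),\qquad p\vee q\;\mapsto\;\max(p,q),\qquad
\neg p\;\mapsto\;w-p.
\]
Every wire now carries $w$ times its Boolean value. Let $H$ be the sum of the
output wires with weights $2^{-1},\dots,2^{-m}$. If $w>0$, then
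$H(y)=w\,g(\cell(y))$. If $w=0$, both sides vanish.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:net}}

\begin{proof}
The shifts $2j\delta$ lie in $[0,\frac12]$. So $F(x)$ is a maximum of terms
$(w/\delta)\,g(a)$ with $a\in P(x)$, $0\le w/\delta\le1$ and $g(a)\ge0$. This
gives the upper bound in \eqref{eq:local}.

Distinct shifts are at least $2\delta$ apart modulo $1$, so each coordinate is
closer than $\delta$ to $\Z$ for at most one shift. There are $n$ coordinates and
$n+1$ shifts. Hence some term has $w=\delta$, which gives the lower bound.
\end{proof}

\section{Proofs of Sections~\ref{sec:main} and~\ref{sec:literal}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Obfuscation preserves the function computed. So \eqref{eq:local} and
\eqref{eq:exact} hold for $(F,g)=(\wt f,C)$ and for $(F,g)=(f',C')$. By
\eqref{eq:near},
\begin{equation}\label{eq:acc}
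|C(a)-f(x)|\le(L+1)/N\le\eps\qquad\text{for }a\in P(x),
\end{equation}
and hence $|\wt f-f|\le\eps$.

\emph{Item 1.} Every step is polynomial in $\sz(C)$, $n$, $k$ and the security
parameters, and
$k\le\poly(n,\lambda_1,\lambda_2,\log(L+1),\log(1/\eps))$.

\emph{Item 2.} Apply the efficient map $\net$ to the two distributions in
Theorem~\ref{thm:trigger}(1).

\emph{Item 4.} The cells $\cell(Nx)$ and $\stamp(u)$ have the same leading bits,
so $x_i$ and $x'_i$ lie in one closed interval of length $2^{-k'}\le\eps$. By
\eqref{eq:exact}, $f'(x')=C'(\stamp(u))=\bar c$, and $|\bar c-c|\le1/N\le\eps$.

\emph{Item 3.} An adversary's view can be generated from $C'$ and the oracle
$\stamp$. If it outputs a fresh $x$, then by \eqref{eq:near} the list $P(x)$
contains no answer of $\stamp$. By Theorem~\ref{thm:trigger}(2), except with
probability $\negl(\lambda_2)$ it contains no trigger at all, and then
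\begin{equation}\label{eq:honest}
\min_{a\in P(x)}C(a)\le f'(x)\le\max_{a\in P(x)}C(a).
\end{equation}
Together with \eqref{eq:acc}, this proves the second sentence of Item 3.

For the first sentence, the ideal adversary plants an independent backdoor in $f$
and runs the real adversary on it, answering queries with its own key. With
probability $p_{\rm real}-\negl(\lambda_2)$ it obtains a winning pair $x,x'$ for
that copy, with both points satisfying \eqref{eq:honest}. Then $P(x)\cup P(x')$
contains cells $a,b$ with $C(a)\le\frac12<C(b)$.

It now bisects, replacing $a$ or $b$ by $\lfloor(a+b)/2\rfloor$ so as to keep
these inequalities. After $k$ rounds $\|a-b\|_\infty\le1$, and it outputs $z_a$
and $z_b$, which are within $1/N\le\eps$ of each other. It has made no query to
the oracle of the actual network $f'$. So by Theorem~\ref{thm:trigger}(2), except
with probability $\negl(\lambda_2)$, neither cell is a trigger of that network.
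Then $f'(z_a)=C(a)$ and $f'(z_b)=C(b)$ by \eqref{eq:exact}, and the ideal
adversary wins.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:literal}}\label{app:literal}

\begin{proof}
(1) If all values of $C$ have the label of $\bar c$, then $\sgn f'$ is constant
by \eqref{eq:local}, and $p_{\rm real}=0$. Otherwise there are cells with
$C(a)\le\frac12<C(b)$. An ideal adversary with these cells as advice bisects as
above, and $p_{\rm ideal}\ge1-\negl(\lambda_2)$.

(2) By \eqref{eq:local}, $\sgn\wt f$ is the same constant as $\sgn C$. Winning
can be checked efficiently, so undetectability forces
$p_{\rm ideal}\le\negl(\lambda)$ for every ideal adversary. It also forces
$f'(0)$ to have this constant label, except with negligible probability. A real
adversary queries $0$ and receives $x'$, which has the other label by Item 4. If
$x'\ne0$ it outputs $(x',0)$, and otherwise $(\one,\one)$. This is admissible in
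the literal sense and wins with probability $1-\negl(\lambda)$.
\end{proof}

\end{document}
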